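# Implicit Maximizers in Dual RL: Exact Limits on Policy Improvement and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) aims to improve on the policy that collected the data. The $f$-DVL method of Sikchi et al. (2024) stabilizes this task by replacing the exponential loss of XQL with losses that grow more slowly. We determine how far this replacement can go, for the exact fixed point in finite MDPs with unlimited data and rewards in $[0,1]$. We first compute, for every fixed implicit maximizer and every state-by-state extraction rule other than behavior cloning, the largest possible loss of return against the behavior policy, over all MDPs and discount factors. With any subquadratic loss, the behavior policy can have normalized return near $1$ while the learned policy has return near $0$. We then prove a dichotomy for every implicit maximizer that can be evaluated in polynomial time, with the discount factor given in binary. If the derivative of the loss is convex or concave, the fixed point can be approximated in polynomial time. Otherwise, approximating it is at least as hard as solving simple stochastic games. The exact Pearson $\chi^2$ conjugate with its dual weights avoids both failures, so quadratic growth is the precise limit.

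## 1 Introduction

Many offline RL algorithms avoid unseen actions by replacing the maximum in the Bellman equation with a regression over dataset actions. IQL (Kostrikov et al., 2022) uses an expectile loss, and XQL (Garg et al., 2023) uses an exponential loss. Sikchi et al. (2024) derive XQL from the dual of regularized RL and generalize it to $f$-DVL, with one *implicit maximizer* for each $f$-divergence. They attribute the instability of XQL to the growth of its loss, and propose a quadratic and a piecewise linear replacement.

Their justification is asymptotic: for a fixed distribution, the implicit maximizer approaches the maximum as a parameter $\lambda$ tends to $1$. An algorithm runs at a fixed $\lambda<1$ and passes its errors through a Bellman recursion. We ask which losses then still improve on the data, and which lead to a tractable problem.

Our *first* contribution is an exact formula for the worst-case degradation relative to the behavior policy (Theorem 1). For smooth, strictly convex, superlinear $f$, it gives a simple criterion. Dual-weighted $f$-DVL is never worse than the behavior policy, for every $\lambda$, if and only if the derivative of the loss and its reciprocal are both convex (Theorem 2).

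*Second*, we show that losses cannot be tamed below quadratic growth. Every subquadratic loss can lose the entire return as the discount tends to $1$ (Corollary 1). For the total variation (TV) loss with advantage-weighted regression (AWR), four states suffice.

*Third*, we classify the complexity of the fixed point (Theorem 3). The main step shows that any failure of convexity, however slight, can be amplified into an exponentially accurate *minimum*. A backup that is neither convex nor concave can therefore simulate both players of a stochastic game.

| Loss | Degradation, greedy | Degradation, AWR | Fixed point |
|---|---|---|---|
| XQL, temperature $\tau$ | $0$ | $0$ if $\beta\tau\ge1$, else $1$ | polynomial |
| IQL, expectile above $1/2$ | $0$ | positive for every $\beta$ | polynomial |
| Exact $\chi^2$ conjugate | $0$ | $0$ iff $2c\beta\ge1/e$ | polynomial |
| **$\chi^2$ surrogate**, $\lambda>1/2$ | $\min\{1,2c\}$ | at least $\min\{1,2c\}$ | SSG-hard |
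| **TV surrogate**, $\lambda>1/2$ | $1$ | $1$ | SSG-hard |

Table 1: Worst cases over finite MDPs and discount factors, with returns in $[0,1]$. Here $c=(1-\lambda)/\lambda$, $\beta$ is the inverse temperature of AWR, and SSG stands for simple stochastic games. The last column assumes rational parameters. **Bold** losses are those proposed for $f$-DVL.

## 2 Related Work

**Implicit Maximization.** Xu et al. (2023) derive in-sample methods from behavior-regularized MDPs, whose exact solutions cannot be worse than the behavior policy. Mao et al. (2024), Xu et al. (2025) and Kim et al. (2025) show that semi-gradient updates change the problem that dual RL solves. Kim et al. are closest to our setting. They observe that the semi-gradient method backs up a normalizing constant in place of the regularized value. The improvement guarantee therefore does not transfer automatically, and Theorem 2 determines when it holds. Hansen-Estruch et al. (2023) identify the actor implied by a convex critic loss and point out its mismatch with AWR. Theorem 1 gives the exact worst-case cost of such a mismatch.

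**Risk Measures.** Implicit maximizers are shortfall risk measures (Föllmer and Schied, 2002), which Shen et al. (2014) use in Bellman recursions. The criterion for their convexity is known (Föllmer and Schied, 2002; Weber, 2006). We include it as Lemma 1 for completeness.

**Generalized Bellman Equations.** Littman and Szepesvári (1996) study nonexpansive backups in general. Equations built from maxima, minima and averages describe simple stochastic games (Condon, 1992), to which mean payoff games reduce (Zwick and Paterson, 1996). A quantile can express a maximum and a minimum directly, so hardness for TV is the easy case of Theorem 3. Its tractable side follows the usual programming approach to MDPs. To our knowledge, the reduction for an arbitrary nonconvex, nonconcave backup is new. It borrows the amplification of a small bias from the gambler's ruin problem.

## 3 Preliminaries

We consider finite MDPs with rewards $r\in[0,1]$, transition kernel $P$, initial distribution $d_0$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Action sets may depend on the state. The behavior policy $\mu$ gives every action positive probability. The normalized return is $J(\pi)=\mathbb E_{d^\pi}[r]\in[0,1]$, where $d^\pi$ is the discounted visitation distribution. All expectations are exact, so there is no sampling error.

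**Backups and Fixed Points.** A *backup* is a family of functions $M_\mu:\mathbb R^k\to\mathbb R$, indexed by positive probability vectors $\mu$ of any length $k$. Each is nondecreasing in every coordinate and satisfies
$$M_\mu(x+t\mathbf 1)=M_\mu(x)+t,\qquad M_\mu(0)=0 .$$
It follows that $M_\mu$ is $1$-Lipschitz in the supremum norm. The operator
$$(\mathcal TW)(s)=M_{\mu(\cdot|s)}\big(r(s,\cdot)+\gamma PW(s,\cdot)\big)$$
is thus a monotone $\gamma$-contraction. Let $V$ be its fixed point, $Q=r+\gamma PV$ and $A=Q-V$. Iterating $\mathcal T$ gives the *comparison principle*: $\mathcal TW\le W$ implies $V\le W$, and $\mathcal TW\ge W$ implies $V\ge W$.

### 3.1 Implicit Maximization and Policy Extraction

Let $\ell:\mathbb R\to\mathbb R$ be convex with left derivative $\psi$, and let $\inf\psi<c<\sup\psi$. Implicit maximization solves
$$\min_v\ cv+\sum_a\mu_a\,\ell(x_a-v), \tag{1}$$
and we take the smallest minimizer. In $f$-DVL, $c=(1-\lambda)/\lambda$, and $\ell$ is the conjugate $f_p^*(y)=\sup_{w\ge0}\{wy-f(w)\}$ or a surrogate for it. The proposed surrogates are $\max\{y,0\}$ for TV and $\max\{y+y^2/4,0\}$ for $\chi^2$. The exact $\chi^2$ conjugate is $(1+y/2)_+^2-1$.

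Put $x_0=\max\{y:\psi(y)\le c\}$ and $\varphi(x)=\psi(x_0+x)-c$. Then $\varphi(x)>0$ exactly when $x>0$. The *implicit maximizer* is the backup
$$M_\mu(x)=\min\Big\{v:\sum_a\mu_a\varphi(x_a-v)\le0\Big\}. \tag{2}$$
The solution of (1) is $M_\mu(x)-x_0$. Hence the fixed point of $f$-DVL is $V-Hx_0$, and its residual is $A+x_0$.

Call $(\mu,x)$ *balanced* if $M_\mu(x)=0$. At every state, $(\mu(\cdot|s),A(s,\cdot))$ is balanced. An *extraction rule* $\Pi$ maps balanced pairs to action distributions, and the learned policy is
$$\hat\pi(\cdot|s)=\Pi\big(\mu(\cdot|s),A(s,\cdot)\big).$$
The rule is *nontrivial* if $\Pi(\mu,x)\ne\mu$ for some balanced pair. The main examples are:

- greedy selection of an action with the largest $x_a$;
- AWR, with $\Pi_a\propto\mu_ae^{\beta x_a}$ for some $\beta>0$;
- dual weights, with $\Pi_a\propto\mu_a\psi(x_0+x_a)$.

## 4 A Unified Formula for Policy Degradation

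In this section, we compute the worst-case degradation
$$\mathrm{Deg}(M,\Pi)=\sup\big[J(\mu)-J(\hat\pi)\big].$$
The supremum is over finite MDPs, behavior policies and discount factors, with $M$ and $\Pi$ fixed. The appendix contains the proofs. Define two quantities that involve only one state:
$$\Gamma_M=\sup_{\text{balanced}}\langle\mu,x\rangle,\qquad \Gamma_\Pi=\sup_{\text{balanced}}\ -\langle\Pi(\mu,x),x\rangle .$$
The first measures how far the backup can fall below the behavior average. The second measures how far the extracted policy can fall below the backup. Both lie in $[0,\infty]$.

**Theorem 1.** *For every backup $M$ and every nontrivial extraction rule $\Pi$,*
$$\mathrm{Deg}(M,\Pi)=\min\{1,\ \Gamma_M+\Gamma_\Pi\}.$$
*The supremum is approached by MDPs with deterministic transitions as $\gamma\to1$.*

Favoring actions with high $Q$ does not prevent degradation. The two policies visit different states, so an MDP can expose each of them to a different error.

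### 4.1 Extraction with Dual Weights

Dual RL prescribes its own weights for policy extraction. For these weights, Theorem 1 characterizes the divergences that guarantee improvement.

**Theorem 2.** *Let $f$ be continuous and strictly convex on $[0,\infty)$ and differentiable on $(0,\infty)$, with $f'(w)\to\infty$ as $w\to\infty$. Let $\ell=f_p^*$, and use dual weights. Then $\mathrm{Deg}=0$ for every $\lambda\in(0,1)$ if and only if $\psi$ is convex on $\mathbb R$ and $1/\psi$ is convex on $\{\psi>0\}$.*

KL satisfies the criterion. The power divergence of order $q>1$ has $\psi(y)=(1+(q-1)y)_+^{1/(q-1)}$, and satisfies it exactly when $q\le2$.

Pearson $\chi^2$ is also extremal pointwise. A nonnegative convex $\psi$ with value $c$ and subgradient $m$ at $x_0$ is at least $(c+m(y-x_0))_+$. This lower envelope is the derivative of a shifted and rescaled $\chi^2$ conjugate.

### 4.2 Existing Algorithms

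Practical methods usually extract the policy by AWR. Multiplying $\varphi$ by a positive constant does not change (2), so we omit such factors.

**Proposition 1.**

1. *If $\psi$ is convex, then $\Gamma_M=0$. Greedy extraction always has $\Gamma_\Pi=0$.*
2. *For XQL, $\varphi(x)=e^{x/\tau}-1$. AWR has $\Gamma_\Pi=0$ if $\beta\tau\ge1$, and $\Gamma_\Pi=\infty$ otherwise.*
3. *For the exact $\chi^2$ conjugate, $\varphi(x)=\max\{x,-2c\}$. AWR has $\Gamma_\Pi=(w-1)_+^2/(\beta w)$, where $we^w=1/(2c\beta)$.*
4. *For IQL with expectile $R/(1+R)$ and $R>1$, $\varphi(x)=\max\{x,Rx\}$. AWR has $\Gamma_\Pi=2(\cosh u-1)/\beta$, where $2u+2\sinh u=\log R$.*
5. *The $\chi^2$ surrogate with $\lambda>1/2$ has $\Gamma_M=2c$.*

For example, at $\lambda=0.7$, replacing the exact $\chi^2$ conjugate by its surrogate raises the worst-case degradation of greedy extraction from $0$ to $6/7$.

## 5 The Quadratic Barrier: Losses That Grow Too Slowly

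A slowly growing loss limits the influence of large residuals. It therefore also limits the influence of a rare action with a large advantage.

**Corollary 1.** *If $\liminf_{y\to\infty}\ell(y)/y^2=0$, then $\mathrm{Deg}(M,\Pi)=1$ for every admissible $c$ and every nontrivial extraction rule.*

**A Four-State Example.** The effect is visible at a finite horizon. Consider the following deterministic MDP.

- At the *start*, $\mu$ moves to a *decoy* with probability $\epsilon$ and otherwise to a *corridor*.
- In the corridor, $\mu$ moves to a *goal* with probability $p$ and otherwise stays.
- The goal and the decoy are absorbing, with rewards $1$ and $2\epsilon$. All other rewards are $0$.

**Proposition 2.** *Let $\epsilon\in(0,1/2]$ and $p\in(0,1)$ satisfy $p\varphi(H)+(1-p)\varphi(-\epsilon)\le0$. With AWR,*
$$J(\mu)\ge1-\epsilon-\frac{1+1/p}{H},\qquad J(\hat\pi)\le2\epsilon+\frac{e^{-\beta\gamma\epsilon H}}{\epsilon}.$$

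Fix a small $\epsilon$ with $\varphi(-\epsilon)<0$, and fix $\beta$. To avoid this failure, the gradient ratio $\varphi(H)/|\varphi(-\epsilon)|$ must be at least of order $H$.

For a numerical instance, take $\gamma=0.99$, $p=0.1$, decoy probability $0.01$ and decoy reward $0.04$. Use the TV surrogate with $\beta=3$ and any $\lambda\in(1/2,0.9]$. This range contains the offline tuning grid of Sikchi et al. Since $p\le c<1$, the corridor has $V=0$. Therefore
$$J(\mu)\ge0.99^2\cdot\frac{0.099}{0.109}>0.89,\qquad J(\hat\pi)\le0.04+99e^{-11.88}<0.05 .$$

## 6 A Dichotomy: Convex Programs or Stochastic Games

The dual-V objective is convex for every $f$. We now ask when its semi-gradient version remains tractable.

The input is an MDP and a behavior policy, with all numbers rational and written in binary, including $\gamma$. A backup is *polynomial-time* if, for rational $\mu$ and $x$, the value $M_\mu(x)$ can be approximated within $2^{-j}$ in time polynomial in $j$ and the input length. The losses in Table 1 qualify. A problem is *SSG-hard* if deciding whether a simple stochastic game has value above $1/2$ reduces to it in polynomial time.

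**Theorem 3.** *Fix a polynomial-time backup, and let $\mu$ range over rational vectors.*

1. *If all $M_\mu$ are convex, or all are concave, then $V$ can be approximated within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*
2. *Otherwise, approximating $V$ within additive error $1$ is SSG-hard, even with rewards in $\{0,\frac12,1\}$.*

*For an implicit maximizer, the first case holds exactly when $\psi$ is convex or concave. In the second case, four actions per state suffice.*

The theorem assumes no smoothness, and the failure of convexity may be confined to an arbitrarily small region.

Both $f$-DVL surrogates fall in the second case, because their derivatives jump. More generally, every conjugate $f_p^*$ is nondecreasing, so its derivative is nonnegative. A nonconstant, nonnegative $\psi$ cannot be concave on $\mathbb R$. If it is nondecreasing and convex, it grows at least linearly. This gives a second quadratic barrier.

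**Corollary 2.** *Suppose $\ell$ is nondecreasing, $\liminf_{y\to\infty}\ell(y)/y^2=0$, and its implicit maximizer is polynomial-time. Then approximating its fixed point is SSG-hard.*

## 7 Conclusion

Replacing the exponential loss by a tamer one preserves policy improvement and tractability down to quadratic growth, where the exact $\chi^2$ conjugate with dual weights has both properties. Below that growth, a conjugate loss can lose the entire return, and its fixed point can encode a two-player game. A guarantee for such a loss must restrict the MDP, adapt the loss to the instance or horizon, or go beyond state-by-state updates.

# Appendix

## A Limitations

Our results are worst-case statements about exact tabular fixed points, and they do not predict benchmark performance. The hyperparameters are fixed before the MDP is chosen, so there is no conflict with convergence as $\lambda\to1$ on a fixed MDP. The general construction for Theorem 1 uses exponentially large trees.

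The hardness in Theorem 3 is a reduction and gives no unconditional lower bound on running time. It uses discount factors exponentially close to $1$. Value iteration always runs in time polynomial in $H$, the input length and $\log(1/\epsilon)$.

## B Policy Degradation

### B.1 Proof of Theorem 1

**Upper bound.** We use the telescoping identity behind reward shaping and the performance difference lemma (Ng et al., 1999; Kakade and Langford, 2002). For every policy $\pi$,
$$J(\pi)=(1-\gamma)\mathbb E_{d_0}[V]+\mathbb E_{d^\pi}[A].$$
Every state is balanced, so
$$J(\mu)-J(\hat\pi)=\mathbb E_{d^\mu}[A]-\mathbb E_{d^{\hat\pi}}[A]\le\Gamma_M+\Gamma_\Pi .$$
The difference is also at most $1$.

**Parameters for the lower bound.** Choose balanced pairs $(\mu^i,x^i)$ for $i=0,1,2$ with
$$\Pi(\mu^0,x^0)\ne\mu^0,\qquad m_1:=\langle\mu^1,x^1\rangle\ge0,\qquad m_2:=\langle\Pi(\mu^2,x^2),x^2\rangle\le0 .$$
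Choose a rational $\theta=j/k\in(0,1]$ with $\theta(m_1-m_2)<1$. The supremum of $\theta(m_1-m_2)$ over these choices is $\min\{1,\Gamma_M+\Gamma_\Pi\}$. It therefore suffices to approach $\theta(m_1-m_2)$.

Fix $\epsilon>0$ with $\theta(m_1-m_2)+4\epsilon\le1$. By the law of large numbers, some test on $n_0$ independent actions distinguishes $\mu^0$ from $\Pi(\mu^0,x^0)$ with both error probabilities at most $\epsilon$. All these choices stay fixed as $H\to\infty$.

**The MDP.** States are action histories, starting from the empty history. A state *uses* a balanced pair if it has that pair's actions and behavior probabilities.

- States at depths below $n_0$ use pair $0$ and give reward $0$.
- The history then belongs to branch $1$ if the test reports $\mu^0$, and to branch $2$ otherwise.
- In branch $i$, every action gives reward $\theta m_i$. In each block of $k$ steps, the first $j$ states use pair $i$. The others use the one-action pair with $x=0$.

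Define $W=0$ at the root. If $s$ uses a pair with vector $x$ and action $a$ leads to $s'$, set
$$W(s')=\big(W(s)+x_a-r(s,a)\big)/\gamma. \tag{3}$$
Let $N$ be the least integer with $\gamma^N\le\epsilon$. Cut each path at depth $N$, or earlier at its first state with $|W|\ge\epsilon H$. Make each resulting leaf absorbing, with one action and reward $(1-\gamma)W$.

For large $H$, leaf rewards lie in $[-2\epsilon,2\epsilon]$. All rewards then lie in $[\theta m_2-2\epsilon,\ \theta m_1+2\epsilon]$, an interval of length at most $1$. A common shift puts them in $[0,1]$ without changing $A$ or any difference of returns. We work with the unshifted rewards.

By (3), $r+\gamma PW-W$ equals the prescribed balanced vector at every internal state. It equals $0$ at the leaves. Thus $V=W$, and $\hat\pi$ plays $\Pi(\mu^i,x^i)$ wherever pair $i$ is used.

**The returns.** Run $\mu$ without the early cut, and condition on any first $n_0$ actions that lead to branch $1$. Let $X_t$ be the coordinate of the balanced vector selected at time $t$. By (3),
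$$S_t:=\gamma^tW(s_t)=\sum_{i<t}\gamma^i(X_i-r_i).$$
The first $n_0$ terms contribute $O(1)$. The later variables $X_i-r_i$ are independent and bounded. Their means are periodic and sum to zero over each block.

Summation by parts gives $\mathbb ES_t=O(1)$ uniformly in $t$, and $\operatorname{Var}S_t=O(H)$. An early cut requires $|S_t|\ge\epsilon^2H$ for some $t<N$. By Kolmogorov's maximal inequality, this has probability $O(1/H)$.

So with probability at least $1-\epsilon-o(1)$, the policy $\mu$ receives $\theta m_1$ at all times $n_0\le t<N$. These times have normalized discount weight at least $\gamma^{n_0}-\epsilon$. Hence
$$J(\mu)\ge\theta m_1-2\epsilon-o(1).$$
The same argument for $\hat\pi$ in branch $2$ gives $J(\hat\pi)\le\theta m_2+2\epsilon+o(1)$. Let $H\to\infty$ and then $\epsilon\to0$. ∎

### B.2 Proof of Theorem 2

Here $\psi=(f')^{-1}$ on $(f'(0+),\infty)$, and $\psi=0$ elsewhere. It is continuous, is strictly increasing where positive, and takes every value $c>0$. Writing $y=x+x_0\mathbf 1$, a pair is balanced exactly when
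$$\sum_a\mu_a\psi(y_a)=c=\psi(x_0).$$
The extracted distribution is $\pi_a=\mu_a\psi(y_a)/c$. This rule is nontrivial, so by Theorem 1, $\mathrm{Deg}=0$ exactly when $\Gamma_M=\Gamma_\Pi=0$.

The inequality $\langle\mu,x\rangle\le0$ is equivalent to
$$\psi(\langle\mu,y\rangle)\le\sum_a\mu_a\psi(y_a).$$
As $c$ varies, every $(\mu,y)$ with a positive right side occurs. The inequality is automatic when the right side is zero. Thus $\Gamma_M=0$ for all $c$ if and only if $\psi$ is convex.

The inequality $\langle\pi,x\rangle\ge0$ is equivalent to $1/\psi(\langle\pi,y\rangle)\le1/c$. Moreover,
$$\sum_{a:\pi_a>0}\frac{\pi_a}{\psi(y_a)}\le\frac1c, \tag{4}$$
with equality when all $\psi(y_a)$ are positive. By Jensen's inequality, convexity of $1/\psi$ gives $\Gamma_\Pi=0$.

Conversely, take any positive probability vector $\pi$ and any points $y_a\in\{\psi>0\}$. They arise from $\mu_a\propto\pi_a/\psi(y_a)$ and $c=\sum_a\mu_a\psi(y_a)$, with equality in (4). So if $\Gamma_\Pi=0$ for all $c$, then $1/\psi$ satisfies Jensen's inequality and is convex. ∎

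### B.3 Proof of Proposition 1

**Part 1.** If $\varphi$ is convex and the pair is balanced, then $\varphi(\langle\mu,x\rangle)\le\sum_a\mu_a\varphi(x_a)\le0$. Hence $\langle\mu,x\rangle\le0$. For greedy extraction, use $\max_ax_a\ge M_\mu(x)=0$.

**A certificate for AWR.** In parts 2–4, a pair is balanced exactly when $\sum_a\mu_a\varphi(x_a)=0$. Suppose that for some $G\ge0$ and $\nu>0$,
$$(x+G)e^{\beta(x+G)}\ge\nu\varphi(x)\quad\text{for all }x\in\mathbb R. \tag{5}$$
Averaging under $\mu$ gives $\Gamma_\Pi\le G$. If (5) is an equality at one negative and one positive point, the balanced distribution on those two points gives $\Gamma_\Pi=G$.

For $w>0$, let $G_w=(w+1/w-2)/\beta$. Then
$$(x+G_w)e^{\beta(x+G_w)}\ge we^{w-1}x,\quad\text{with equality at }x=(1-1/w)/\beta. \tag{6}$$
To see this, put $z=\beta(x+G_w)$. The derivative of $ze^z$ is nonpositive for $z\le-1$ and increasing afterwards. So $ze^z-we^{w-1}z$ is minimized at $z=w-1$, where (6) is an equality.

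**Part 2.** If $\beta\tau\ge1$, then $xe^{\beta x}\ge xe^{x/\tau}\ge\tau(e^{x/\tau}-1)$, which is (5) with $G=0$.

If $\beta\tau<1$, give value $y$ to an action of probability $Ke^{-y/\tau}$, and value $0$ to a second action. As $y\to\infty$, the backup tends to $\tau\log(1+K)$ and the AWR mean tends to $0$. Subtracting the backup balances the pair. Since $K$ is arbitrary, $\Gamma_\Pi=\infty$.

**Part 3.** The minimum of $xe^{\beta x}$ is $-1/(e\beta)$, and $xe^{\beta x}\ge x$. So (5) holds with $G=0$ and $\nu=1$ when $2c\beta\ge1/e$, which is the case $w\le1$.

If $w>1$, take $G=G_w$ and $\nu=we^{w-1}=1/(2ec\beta)$. By (6), the left side of (5) is at least $\nu x$, with equality at a positive point. It is also at least $-2c\nu$, with equality at $x=-G-1/\beta<-2c$. Hence $\Gamma_\Pi=G_w$.

**Part 4.** Apply (6) with $w=e^u$ and $w=e^{-u}$. Both give $G_w=2(\cosh u-1)/\beta$. The two slopes have ratio $e^{2u+2\sinh u}=R$. The steeper line touches at a positive point and the other at a negative point. So (5) holds with $\nu$ equal to the smaller slope, and it is tight.

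**Part 5.** Here $\psi=0$ on $(-4,0]$ and $\psi(y)=1+y/2$ elsewhere. Since $0<c<1$, we have $x_0=0$. The bound $\psi(y)\ge y/2$ gives $\Gamma_M\le2c$.

For $y>0$, put mass $c/(1+y/2)$ on $y$ and the rest on $0$. This pair is balanced, and its mean tends to $2c$ as $y\to\infty$. ∎

### B.4 Proof of Corollary 1

Convexity gives $\psi(y)\le(\ell(2y)-\ell(y))/y$ for $y>0$, and $\ell$ has an affine lower bound. Hence $\varphi(y)/y\to0$ along some sequence $y\to\infty$.

Fix $x_-$ with $\varphi(x_-)<0$, and fix $K>0$. Put mass $K/y$ on $y$ and the rest on $x_-$. Along the sequence, the mean of $\varphi$ tends to $\varphi(x_-)$, so the backup is eventually at most $0$. The mean value tends to $K+x_-$. Subtracting the backup balances the pair and does not lower its mean. Since $K$ is arbitrary, $\Gamma_M=\infty$, and Theorem 1 applies. ∎

### B.5 Proof of Proposition 2

Given that $\mu$ enters the corridor, it reaches the goal at a time $T$ with mean $1+1/p$. Its return is then $\mathbb E\gamma^T\ge1-\mathbb ET/H$. This proves the first bound.

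The goal has value $H$ and the decoy has value $2\epsilon H$. At a trial corridor value $\epsilon H$, staying has residual $-\epsilon$ and leaving has residual at most $H$. The hypothesis, (2) and the comparison principle give $V(\text{corridor})\le\epsilon H$.

At the start, the decoy action therefore leads by at least $\gamma\epsilon H$. AWR enters the corridor with probability at most $\epsilon^{-1}e^{-\beta\gamma\epsilon H}$, which proves the second bound. ∎

## C The Complexity Dichotomy

### C.1 Convexity of Implicit Maximizers

**Lemma 1.** *If $\psi$ is convex, every $M_\mu$ in (2) is convex. Otherwise, $M_\mu$ is nonconvex for some rational $\mu$ on four actions. The same statements hold for concavity.*

*Proof.* If $\varphi$ is convex, the epigraph $\{(x,v):\sum_a\mu_a\varphi(x_a-v)\le0\}$ is convex. If $\varphi$ is concave, the complement of this set is convex, so $M_\mu$ is concave.

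A monotone midpoint-convex function is convex. So if $\varphi$ is not convex, there are $x,y$ with
$$\delta:=2\varphi\big(\tfrac{x+y}2\big)-\varphi(x)-\varphi(y)>0.$$
Choose $x_\pm$ with $\varphi(x_-)<0<\varphi(x_+)$. For small rational $p>0$, there is a positive rational probability vector $\mu=(p,p,p_-,p_+)$ with
$$p\varphi(x)+p\varphi(y)+p_-\varphi(x_-)+p_+\varphi(x_+)\in(-p\delta,0).$$
Then $M_\mu\le0$ at $(x,y,x_-,x_+)$ and at $(y,x,x_-,x_+)$, but $M_\mu>0$ at their midpoint.

If $\varphi$ is not concave, take $\delta<0$ and place the sum in $(0,-p\delta)$. Then $M_\mu>0$ at both endpoints and $M_\mu\le0$ at the midpoint. ∎

### C.2 The Tractable Case

Suppose all $M_\mu$ are convex. For a state $s_0$, consider the convex Lipschitz function
$$\Phi(W)=W(s_0)+H\max_s(\mathcal TW-W)(s).$$
Let $\delta$ denote the maximum. Then $W'=W+H\delta\mathbf 1$ satisfies $\mathcal TW'\le W'$, so $\Phi(W)\ge V(s_0)$. Equality holds at $W=V$. Thus $V(s_0)$ is the minimum of $\Phi$ over the box with coordinates in $[-H,H]$.

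A convex function given by an approximate evaluation oracle can be minimized over a box to additive error $\epsilon$ in oracle time polynomial in the description of the box and $\log(1/\epsilon)$ (Grötschel et al., 1988, Theorem 4.3.13). This proves part 1 for convex backups. For concave backups, use $-M_\mu(-x)$ and negate the rewards.

### C.3 Nonconvexity at Every Ratio of Scales

Fix a rational $\mu$ for which $F=M_\mu$ is not convex. The constants below depend only on $F$ and are built into the reduction.

**Lemma 2.** *There are a nonzero rational vector $\Delta$ and a rational $\kappa\in(0,1]$ with the following property. Given a rational $\rho\in(0,1]$, one can compute in polynomial time a rational vector $z$ such that*
$$F(z)\ge\kappa\rho,\qquad F(z-\rho\Delta)\le-2\kappa\rho,\qquad F(z+\Delta)\le-2\kappa. \tag{7}$$

*Proof.* By continuity, there are rational vectors $\xi,d$ such that $h(t)=F(\xi+td)$ satisfies $h(0)>(h(-1)+h(1))/2$. The function $h$ is $\Lambda$-Lipschitz, with $\Lambda=\|d\|_\infty$. For small $\delta>0$, the function
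$$h(t)-\tfrac12\big(h(1)-h(-1)\big)t+\delta t^2$$
attains its maximum over $[-1,1]$ at an interior point $t_0$. So there are $m\in\mathbb R$ and a rational $b\in(0,1]$ with
$$h(t_0+s)\le h(t_0)+ms-\delta s^2\qquad(|s|\le b). \tag{8}$$

The point $t_0$ need not be efficiently computable, so we search near it. Fix a small rational $\eta\le b/2$ and a rational $t_1$ with $|t_1-t_0|\le\eta^2$. By the *slope* of an interval we mean the slope of the chord of $h$ over it.

Given $\rho$, let $j\ge0$ be the least integer with $l=2^j\rho b\ge\eta$. Then $l\le b$. By (8), the interval $[t_0-l,t_0]$ has slope at least $m$. Hence $[t_1-l,t_1]$ has slope at least $m-2\Lambda\eta$.

Bisect this last interval $j$ times. Each time, estimate the slopes of both halves within $\eta/(2j)$ and keep the half with the larger estimate. Each bisection loses at most $\eta/j$ in slope. We obtain an interval $[t-\rho b,t]$ with slope at least
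$$m-(2\Lambda+1)\eta .$$
If $j=0$ then $t=t_1$, and otherwise $l<2\eta$. In both cases $|t-t_0|\le3\eta$. By (8), the interval $[t,t+b]$ has slope at most
$$m-\delta b+6\Lambda\eta/b .$$

Take $\eta$ small enough that the second bound is below the first. Choose rationals $m'$ and $\kappa\in(0,1]$ such that $m'\pm4\kappa/b$ both lie between the two bounds. None of these choices depends on $\rho$.

Set $\Delta=b(d-m'\mathbf 1)$ and $z'=\xi+td$. Since $F(z'+s\Delta)=h(t+sb)-sbm'$, we have
$$F(z'-\rho\Delta)\le F(z')-4\kappa\rho,\qquad F(z'+\Delta)\le F(z')-4\kappa .$$
Finally, compute a rational $o$ with $F(z')-o\in[\kappa\rho,2\kappa\rho]$, and put $z=z'-o\mathbf 1$. The number of evaluations and their precision are polynomial in the length of $\rho$. ∎

### C.4 A Chain That Computes a Minimum

For now we allow arbitrary rational rewards, substochastic transitions and no discounting. The *residual* of a function $W$ at a state is its backed-up value minus its current value. Set
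$$L=\|\Delta\|_\infty,\qquad \omega=1+\kappa/L,\qquad U=\frac{2L}{\omega-1/\omega}.$$

A *min chain* has positions $-n,\dots,n$. The two ends are existing states, called its inputs. At position $i$, the outward neighbor is $i+1$ if $i\ge0$ and $i-1$ if $i<0$. The other neighbor is inward. For $|i|<n$, let
$$b_i=2L\omega^{|i|},\qquad \rho_i=\omega^{-2|i|},$$
and let $z^i$ be the vector given by Lemma 2 for $\rho_i$.

Position $i$ has behavior distribution $\mu$. Action $a$ gives reward $z^i_a$. It moves outward with probability $(L+\Delta_a)/b_i$, moves inward with probability $(L-\Delta_a)/b_i$, and otherwise stays.

**Lemma 3.** *Suppose the input values have minimum $y_0$ and differ by at most $U\omega^n$. Let $\sigma=\kappa\omega^{-2n}$.*

1. *Assigning $y_0$ to every interior position makes all interior residuals at least $\sigma$.*
2. *One of the two assignments $y_0+U\omega^{\pm i}$ makes all interior residuals at most $-\sigma$. Its value at the center is $y_0+U$.*

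*Proof.* Let $v$, $y$ and $y'$ be the values at position $i$ and at its outward and inward neighbors. By translation equivariance, the residual is
$$F\Big(z^i+\frac{y-y'}{b_i}\Delta\Big)+\frac L{b_i}(y+y'-2v). \tag{9}$$
It is nondecreasing in $y$ and $y'$, because the transition probabilities are nonnegative.

For a constant assignment on the whole chain, (9) equals $F(z^i)\ge\kappa\rho_i\ge\sigma$. Restoring the actual inputs can only increase it. This proves part 1.

For part 2, choose the sign so that the assignment increases toward the larger input. Extended to the two ends, it dominates both inputs. It therefore suffices to bound (9) for the extended assignment, which satisfies
$$y+y'-2v=\frac{\omega-1}{\omega+1}\,|y-y'|\le\frac\kappa L\,|y-y'| .$$
If the assignment increases outward at $i$, then $y-y'=b_i$. By (7), the residual is at most $-2\kappa+\kappa$.

If it decreases outward, then $y-y'=-\rho_ib_i$. By (7), the residual is at most $-2\kappa\rho_i+\kappa\rho_i$. Both bounds are at most $-\sigma$. ∎

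The error $U$ is constant, while the range of admissible inputs grows exponentially in $n$.

If $M_{\mu'}$ is not concave, apply this construction to $x\mapsto-M_{\mu'}(-x)$ and negate the rewards. The result is a *max chain* for $M_{\mu'}$, with its own constants. Assigning the larger input to all interior positions gives residuals at most $-\sigma$. A second assignment, whose center is the larger input minus $U$, gives residuals at least $\sigma$.

### C.5 The Reduction

We start from a system
$$v_s=g_s+\zeta\,\mathrm{op}_s(v_{s'},v_{s''}),\qquad \mathrm{op}_s\in\{\min,\max,\mathrm{average}\}, \tag{10}$$
where $s'$ and $s''$ are the successors of $s$, and $g_s$ and $\zeta\in(0,1)$ are rational. By the stopping-game reduction of Condon (1992), approximating its unique solution within a given $\epsilon$ is SSG-hard when all numbers are written in binary. Note that $|v_s|\le C:=(1+\max_s|g_s|)/(1-\zeta)$.

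**Simulating the game.** In case 2 of Theorem 3, both kinds of chain are available. Let $\bar U$ be the larger of their two error constants, and set
$$D=\frac{\bar U+1}{1-\zeta},\qquad K=\frac{D+1}\epsilon .$$
For each variable $s$, create a main state with one action and reward $Kg_s$.

- For an average, the action moves to each successor with probability $\zeta/2$.
- For a minimum or maximum, it moves with probability $\zeta$ to the center of a new chain of that kind, with inputs $s'$ and $s''$.

The remaining probability ends the process. Give each chain the least length $n\ge1$ for which its admissible range is at least $2KC$. These lengths are polynomial in the input length.

Define $W^\pm(s)=Kv_s\pm D$ on the main states. Use Lemma 3 and its max version to extend $W^+$ with negative chain residuals, and $W^-$ with positive chain residuals. These functions are used only in the analysis.

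By (10), the residual of $W^+$ at a main state is at most $\bar U-(1-\zeta)D=-1$. Likewise, the residual of $W^-$ there is at least $1$. So all residuals have the required sign with a common margin $\sigma\in(0,1]$. Both $\sigma$ and a bound $W_{\max}>1$ on $\|W^\pm\|_\infty$ are computable rationals of polynomial length.

**Adding a discount.** Let $\tilde r$ and $\tilde P$ be the rewards and transitions constructed so far, and put $\gamma'=1-\sigma/W_{\max}$. Discounting by $\gamma'$ changes each residual of $W^\pm$ by at most $\sigma$. By the comparison principle, the discounted fixed point $\tilde V$ lies between $W^-$ and $W^+$. Thus, on the main states,
$$|\tilde V(s)-Kv_s|\le D. \tag{11}$$

**Bounding the rewards.** Let $B=1+\|\tilde r\|_\infty$, and choose $\gamma$ so that $H=(2B+1)/(1-\gamma')$. Then $(\gamma-\gamma')H=2B$. Add two absorbing one-action states with rewards $1$ and $0$. Their values are $H$ and $0$.

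Give every existing action reward $1/2$ and transitions $(\gamma'/\gamma)\tilde P$. Its remaining probability is some $q\ge1-\gamma'/\gamma$. Send it to the reward-$1$ and reward-$0$ states with respective probabilities
$$\frac q2+\frac{\tilde r(s,a)}{\gamma H}\qquad\text{and}\qquad\frac q2-\frac{\tilde r(s,a)}{\gamma H}.$$
Both are nonnegative, since $q/2\ge B/(\gamma H)$.

Substituting $H/2+\tilde V$ on the existing states gives the action values $H/2+\tilde r+\gamma'\tilde P\tilde V$. By translation equivariance, the fixed point of the new MDP is therefore $V=H/2+\tilde V$ on those states.

If $|\hat V(s)-V(s)|\le1$, then (11) gives
$$\Big|\frac{\hat V(s)-H/2}K-v_s\Big|\le\frac{D+1}K=\epsilon .$$
The MDP is constructed in polynomial time and has rewards in $\{0,\frac12,1\}$. This proves part 2 of Theorem 3. Lemma 1 gives the statements about implicit maximizers. ∎
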